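# Sharp Limits of Debiased Machine Learning for Count Data: Minimax Rates and Exact Constants in the Partially Linear Poisson Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far debiased machine learning (DML) can be improved for a binary treatment effect in the partially linear Poisson model. We treat the nuisance estimates as fixed, bounded black boxes with known error bounds, and assume that the covariate law has no atoms. Let $\epsilon,\delta$ bound the sup-norm errors of the baseline log-mean and the treatment log-odds, and let $\epsilon_2,\delta_2$ bound their $L_2$ errors. The minimax rate is
$$n^{-1/2}+\min\{\epsilon_2\delta_2,\ \epsilon\delta/\kappa\},$$
where $\kappa\ge1$ is explicit and at most of order $\log n/\log\log n$. Root-$n$ estimation is possible exactly when $\epsilon_2\delta_2=O(n^{-1/2})$. However, the usual product rate is not always optimal. If $\epsilon,\delta\to0$ and $\epsilon\delta/\kappa=o(\epsilon_2\delta_2)$, DML loses an unbounded factor and the minimax error is asymptotic to $2\epsilon\delta/(\pi\kappa)$. If all four bounds equal $n^{-\beta}$, DML is asymptotically minimax, including the constant, for $1/8<\beta<1/4$, and loses a factor of exactly three for $1/12<\beta<1/8$. These are the first two steps of an infinite staircase described by a truncated Stein identity. The improvements come from doubly robust scores that use higher factorial moments of the count, and they rely on the Poisson law.

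## 1 Introduction

### 1.1 Background and motivation

Event counts are common outcomes in observational studies, and comparing them across treatments requires adjustment for covariates. Zhou, Shepherd and Xiang (2026) proposed a DML estimator for this purpose under a partially linear Poisson model. They proved asymptotic normality when both nuisance estimates are uniformly consistent and have $L_2$ errors $o_p(n^{-1/4})$.

They also observed that their score is valid whenever the conditional mean is correct. It therefore leaves part of the model unused, since a single Poisson count provides an unbiased estimate of every power of its mean. We ask whether this information can relax the $n^{-1/4}$ requirement, and what accuracy is possible when that requirement fails.

### 1.2 Literature review

The error of a doubly robust DML estimator (Chernozhukov et al., 2018) is bounded by a root-$n$ term plus the product of the nuisance errors. Balakrishnan et al. (2023) introduced the structure-agnostic framework for asking whether such bounds are optimal, and Jin and Syrgkanis (2025) proved optimality for a broad class of functionals.

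The closest work is Jin, Mackey and Syrgkanis (2025). They showed that DML is rate optimal under $L_2$ error bounds in the partially linear model with a binary treatment and a bounded outcome of unspecified law. For a Gaussian treatment, they used moment matching to prove optimality up to a logarithmic factor. Their binary-treatment result does not cover Poisson outcomes, and a mixture of distinct Poisson laws is never Poisson.

Several studies improve on DML with other information. Mackey et al. (2018) and Jin, Mackey and Syrgkanis (2025) use the law of the treatment noise, with Stein's identity as the Gaussian obstruction. Bonhomme et al. (2024) construct higher-order orthogonal scores from a conditional likelihood. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharp rates when the learners' function classes are available. Liu et al. (2026) show that minimax DML estimators can be asymptotically inadmissible. Cai et al. (2025) show that overlap and restrictions on the outcome law can identify effects without unconfoundedness. None of these studies gives the minimax error in the present model.

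We borrow two techniques. The first is the duality between unbiased polynomial estimation and moment matching (Lepski et al., 1999; Cai and Low, 2011), applied to Poisson counts by Wu and Yang (2016). The second is the theory of polynomials with exponential weights due to Mhaskar, Rakhmanov and Saff, including the Ullman distribution (Mhaskar and Saff, 1984; Saff and Totik, 1997).

### 1.3 Our contribution

For fixed bounded nuisance estimates, known error bounds and an atomless covariate law, we

1. find the minimax rate for every combination of bounded sup-norm and $L_2$ errors;
2. show that no estimator is uniformly asymptotically centered normal at the root-$n$ rate if $o(n^{-1/4})$ is weakened to $O(n^{-1/4})$;
3. obtain the exact constant $2/\pi$ when the errors vanish and the sup-norm term of the rate is of smaller order than the $L_2$ product; and
4. obtain exact constants between successive critical accuracies when the errors vanish and the two norms are proportional.

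## 2 Model setup and estimating equations

This section states the model and introduces a family of scores indexed by polynomials.

### 2.1 Partially linear Poisson model

We observe $n$ independent copies of $W=(Y,A,X)$, where $X$ is a Euclidean covariate vector and
$$Y\mid A,X\sim\mathrm{Poisson}\big(e^{\theta_0A+g_0(X)}\big),\qquad A\mid X\sim\mathrm{Bernoulli}(\pi_0(X)).$$
The estimates $\hat g$ and $\hat\pi$ are fixed functions, as when they are trained on an independent sample. Their errors are
$$u=g_0-\hat g,\qquad v=\operatorname{logit}\pi_0-\operatorname{logit}\hat\pi .$$
An unadorned $\pi$ denotes the usual number.

### 2.2 Polynomial score functions

The score of Zhou et al. (2026) is
$$\psi(W;\theta)=\Big(A-\frac{\hat\pi e^\theta}{1-\hat\pi+\hat\pi e^\theta}\Big)\big(Y-e^{\theta A+\hat g}\big).\tag{1}$$

Given a real polynomial $p$ of degree at most $k$ and a scale $\sigma>0$, write
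$$F(x)=p\Big(\frac{e^x-1}{\sigma}\Big)=\sum_{l=0}^k\phi_le^{lx}.$$
With $(Y)_l=Y(Y-1)\cdots(Y-l+1)$, we define
$$\psi_p(W;\theta)=\frac{A-\hat\pi}{\hat\pi(1-\hat\pi)}\sum_{l=0}^k\phi_l\,(Y)_l\,e^{-l(\theta A+\hat g)}.\tag{2}$$

A Poisson count with mean $\lambda$ satisfies $\mathbb E(Y)_l=\lambda^l$. Hence, for $t=\theta_0-\theta$, the mean $S(\theta)=\mathbb E\psi_p(W;\theta)$ is
$$S(\theta)=\mathbb E\big[\omega\{e^vF(u+t)-F(u)\}\big]
=\mathbb E\Big[\omega\int_0^1e^{sv}\{vF(u+st)+tF'(u+st)\}\,ds\Big],\tag{3}$$
where $\omega=(1-\hat\pi+\hat\pi e^v)^{-1}$.

In particular, $S(\theta_0)=\mathbb E[\omega(e^v-1)F(u)]$. The score is therefore Neyman orthogonal and doubly robust whenever $p(0)=0$, which holds for every score we use. Equation (3) also shows that the bias of the root is controlled by $|p|/p'$. We will make this ratio small.

## 3 Estimation procedure

The procedure refines the DML estimator by a local root search. It uses the bound $B$ and the error bounds stated in Section 4.

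### 3.1 Pilot estimator

Let $\tilde\theta$ minimize $|n^{-1}\sum_i\psi(W_i;\theta)|$ over $[-2B,2B]$. We call it the DML estimator.

### 3.2 Estimating equation and root search

With $C_0$ from Proposition 1 below, set
$$\rho=2C_0\epsilon\delta,\qquad \sigma=e^{\epsilon+3\rho}-1.$$
Let $\hat\theta_p$ be the smallest root of $S_n(\theta)=n^{-1}\sum_i\psi_p(W_i;\theta)$ in $[\tilde\theta-2\rho,\tilde\theta+2\rho]$. If there is no root, set $\hat\theta_p=\tilde\theta$.

For the optimal rate, it suffices to use either $\tilde\theta$ or $\hat\theta_p$ with $p(x)=(2jx)^j+2jx$ for a suitable odd $j$. The polynomials giving the optimal constants are obtained in Appendices A and C.

## 4 Theory

Fix $B\ge1$ and $\alpha\in(0,1/2)$. Unless stated otherwise, constants $c,C>0$ and those implicit in $\asymp$ depend only on $B$ and $\alpha$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The nuisance estimates and error bounds may depend on $n$.

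**Assumption 1 (Regularity conditions).** The covariate law $P_X$ is fixed and has no atoms. The quantities $|\theta_0|$, $\|\hat g\|_\infty$ and $\|\operatorname{logit}\hat\pi\|_\infty$ are at most $B$.

**Assumption 2 (Nuisance error bounds).** For given $0<\epsilon_2\le\epsilon\le B$ and $0<\delta_2\le\delta\le B$:

(a) $\|u\|_\infty\le\epsilon$ and $\|v\|_\infty\le\delta$;

(b) $\|u\|_{P_X,2}\le\epsilon_2$ and $\|v\|_{P_X,2}\le\delta_2$.

These two parts quantify the two parts of Assumption 2 in Zhou et al. (2026). Errors on the logit and probability scales are equivalent up to constants, and our exact constants refer to the logit scale.

Let $\mathcal P_n$ contain all laws in the model that satisfy both assumptions. The minimax error is
$$R_n=\inf\Big\{r:\ \text{some }\hat\theta\text{ satisfies }\sup_{P\in\mathcal P_n}P(|\hat\theta-\theta_0|>r)\le\alpha\Big\}.$$
Estimators may use $\hat g$, $\hat\pi$, $P_X$ and all the bounds. Thus $R_n$ is the optimal half-length of a fixed-length confidence interval of level $1-\alpha$.

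The effective number of usable moments is
$$\kappa=\sup\{x\ge1:(x/\epsilon^2)^x\le n\delta^2\},$$
with $\kappa=1$ if the set is empty.

**Remark 1.** By continuity,
$$n\delta^2\le(\kappa/\epsilon^2)^\kappa,\quad\text{with equality if }\kappa>1.\tag{4}$$
It follows that $\kappa=O(\log n/\log\log n)$, and that $\kappa$ is bounded if $\epsilon$ decays polynomially. For $\kappa>1$,
$$n(\epsilon\delta/\kappa)^2\ge\kappa^{-1}(\kappa/B^2)^{\kappa-1},\tag{5}$$
and the right side diverges as $\kappa\to\infty$.

We first record the standard behavior of DML as a benchmark.

**Proposition 1 (Error of DML).** Under Assumptions 1 and 2:

(a) For a constant $C_0\ge1$, we have $|\tilde\theta-\theta_0|\le C_0(n^{-1/2}+\epsilon_2\delta_2)$ with probability at least $1-\alpha/2$.

(b) If $\theta_0=0$, $u\equiv\epsilon_2$ and $v\equiv\delta_2$, then
$$\tilde\theta=-\log\{1-(1-e^{-\epsilon_2})(1-e^{-\delta_2})\}+O_p(n^{-1/2}).$$

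(c) If $\epsilon,\delta\to0$, then $|\tilde\theta-\theta_0|\le(1+o(1))\epsilon\delta+O_p(n^{-1/2})$ uniformly over $\mathcal P_n$.

**Theorem 1 (Minimax rate).** Under Assumptions 1 and 2, for all $n\ge1$,
$$R_n\asymp n^{-1/2}+\min\Big\{\epsilon_2\delta_2,\ \frac{\epsilon\delta}{\kappa}\Big\}.$$

**Corollary 1 (Sharpness of the $n^{-1/4}$ requirement).** Under Assumptions 1 and 2:

(a) $R_n=O(n^{-1/2})$ if and only if $\epsilon_2\delta_2=O(n^{-1/2})$.

(b) Suppose all four error bounds equal the same fixed positive multiple of $n^{-1/4}$. Then no estimator satisfies $\sqrt n(\hat\theta-\theta_0)/s_{n,P}\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P_n$ with positive, uniformly bounded constants $s_{n,P}$.

The Poisson law thus leaves the root-$n$ threshold unchanged. It does help with slower learners, and the gain can be computed exactly.

**Theorem 2 (Exact error when the product rate is suboptimal).** Under Assumptions 1 and 2, suppose $\epsilon,\delta\to0$ and $\epsilon\delta/\kappa=o(\epsilon_2\delta_2)$. Then
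$$R_n\sim\frac2\pi\cdot\frac{\epsilon\delta}{\kappa}.$$

In this regime, Proposition 1(b) and (5) show that the worst-case error of DML exceeds $R_n$ by a diverging factor.

Next, let $k$ be an odd positive integer and $a,b\in(0,1]$. Call a random pair $(U,V)\in[-1,1]^2$ *admissible* if $\mathbb EU^2\le a^2$ and $\mathbb EV^2\le b^2$. Let $c_k(a,b)$ be the largest $\tau\ge0$ for which some admissible pair satisfies the truncated Stein identity
$$\mathbb E[Vp(U)]=\tau\,\mathbb E[p'(U)]\quad\text{for every polynomial }p\text{ of degree at most }k.\tag{6}$$
Taking $p(x)=x$ gives $\tau=\mathbb E[UV]\le ab$. The maximum exists by weak compactness.

**Theorem 3 (Exact error with finitely many usable moments).** Under Assumptions 1 and 2, suppose $\epsilon,\delta\to0$, $\epsilon_2/\epsilon\to a>0$ and $\delta_2/\delta\to b>0$. If a fixed odd $k\ge1$ satisfies
$$\sqrt n\,\epsilon^k\delta\to\infty,\qquad\sqrt n\,\epsilon^{k+2}\delta\to0,$$
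then $R_n\sim c_k(a,b)\,\epsilon\delta$.

In Theorems 2 and 3, an estimator $\hat\theta_p$ asymptotically attains the stated error within any prescribed factor greater than one.

**Proposition 2 (Values of the constants).** For odd $k$, let $h_k$ be the largest zero of the probabilists' Hermite polynomial of degree $(k+3)/2$.

(a) We have $0<c_k(a,b)\le ab$. Moreover, $c_k(a,b)=ab$ if and only if $\max(a,b)\le1/h_k$.

(b) We have $c_1(1,1)=1$ and $c_3(1,1)=1/3$. In general,
$$\frac2{\pi k}\le c_k(1,1)\le\frac1k,\qquad k\,c_k(1,1)\to\frac2\pi.$$

Part (a) shows how the two parts of Assumption 2 interact. In the setting of Theorem 3, $R_n\sim\epsilon_2\delta_2$ exactly when the limits of $\epsilon/\epsilon_2$ and $\delta/\delta_2$ are both at least $h_k$. For $k=3$, this threshold is $\sqrt3$.

Appendix B proves Proposition 1. The upper bounds are proved in Appendix C, the lower bounds and Corollary 1 in Appendices D and E, and Proposition 2 in Appendix F.

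## 5 Examples

Table 1 applies these results when all four error bounds are equal. Errors are worst-case $(1-\alpha)$-quantiles.

**Table 1. DML and the minimax error.**

| Common error bound | DML | $R_n$ |
|---|---|---|
| $n^{-\beta}$, $\beta\ge1/4$ | $\asymp n^{-1/2}$ | $\asymp n^{-1/2}$ |
| $n^{-\beta}$, $1/8<\beta<1/4$ | $\sim n^{-2\beta}$ | $\sim n^{-2\beta}$ |
| $n^{-\beta}$, $1/12<\beta<1/8$ | $\sim n^{-2\beta}$ | $\sim n^{-2\beta}/3$ |
| $n^{-\beta}$, $\frac1{2k+6}<\beta<\frac1{2k+2}$, $k$ odd | $\sim n^{-2\beta}$ | $\sim c_k(1,1)n^{-2\beta}$ |
| $(\log n)^{-\beta}$, $\beta>0$ | $\sim(\log n)^{-2\beta}$ | $\sim\dfrac{2(1+2\beta)\log\log n}{\pi(\log n)^{1+2\beta}}$ |
| a fixed constant | of order $1$ | of order $\log\log n/\log n$ |

The last row gives uniform consistency from boundedness and overlap alone, in contrast with the impossibility results of Robins and Ritov (1997). The same rate appears in Wasserstein estimation of a Poisson mixing distribution (Miao et al., 2024).

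## 6 Conclusion

When only nuisance error bounds are available, the root-$n$ threshold for DML in the partially linear Poisson model cannot be improved. With slower learners, higher factorial moments can improve first the constant and then the rate.

These results have several limitations. First, the gain is at most logarithmic, and our estimators use known error bounds. We make no claim about their performance at practical sample sizes. Second, the rate gain disappears if only the conditional mean is specified (Remark 2 in Appendix E). Third, the lower bounds do not restrict methods that assume smoothness or sparsity. Finally, outside Theorems 2 and 3, including at the critical exponents, we determine only the rate.

# Appendix

## A Construction of the polynomials

The Green function of the complement of $[-1,1]$ is
$$G(z)=\log|z+\sqrt{z^2-1}|=\log2+\mathbb E\log|z-\cos\Theta|,$$
where $\Theta$ is uniform on $[0,\pi]$ and $\sqrt{z^2-1}\sim z$ at infinity. Let $T$ be the product of $\cos\Theta$ and an independent uniform variable on $[0,1]$. This is an Ullman distribution. Define
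$$H(z)=\int_0^1G(z/s)\,ds=1+\log2+\mathbb E\log|z-T|.$$
The function $H$ is continuous on $\mathbb C$, harmonic off $[-1,1]$, and equal to $\log|z|+O(1)$ at infinity.

Since $\int_0^1\operatorname{arccosh}(1/s)\,ds=\pi/2$, for real $x$ we have
$$H(x)=\frac{\pi|x|}2-\mathbf 1\{|x|>1\}\int_1^{|x|}\operatorname{arccosh}(|x|/s)\,ds.\tag{7}$$
For $z=x+iy$ with $x\ge0$ and $y>0$,
$$\partial_xH(z)=\mathbb E\frac{x-T}{(x-T)^2+y^2}=\operatorname{Re}\int_0^1\frac{ds}{\sqrt{z^2-s^2}}=\operatorname{Re}\arcsin(1/z).\tag{8}$$
Recall that $\operatorname{Re}\arcsin w=\arcsin\{(|w+1|-|w-1|)/2\}$. Thus (8) is nonnegative, and it tends to $\pi/2$ as $y\downarrow0$, uniformly for $x$ in compact subsets of $(0,1]$.

Call an odd real polynomial $q$ *$\gamma$-steep* if $\max(|q|,2)\le\gamma q'$ on $[-1,1]$. For example, $2x$ is $1$-steep.

**Lemma 1.**

(a) For each $\eta\in(0,1)$, there are polynomials of arbitrarily large degree $d$ that are $2(1+\eta)/(\pi d)$-steep.

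(b) If $q$ is $\gamma$-steep and $j$ is odd, then $p=(jq)^j+jq$ is $(1+2^{1-j})\gamma/j$-steep.

*Proof.* (a) Put $\zeta=\eta/3$. Fix $y>0$ so that (8) is at least $\pi/2-\zeta/2$ for $x\in[\zeta/2,1]$. Let $s_i$ be the $(i-1/2)/M$ quantile of $T$, and let $l$ be the smallest odd integer at least $2\zeta M$. By symmetry of $T$, the polynomial
$$q_0(x)=x^l\prod_{i=1}^M\{(x-s_i)^2+y^2\}$$
is odd. The empirical law of the $s_i$ converges to that of $T$, so uniformly on $(0,1]$,
$$\frac{q_0'(x)}{2Mq_0(x)}\ge\frac\zeta x+\partial_xH(x+iy)-o(1).$$
The right side is at least $2-o(1)$ for $x\le\zeta/2$, and at least $\pi/2+\zeta/2-o(1)$ otherwise. For large $M$, therefore, $|q_0|\le q_0'/(\pi M)$ on $[-1,1]$, and $d=2M+l\le2M(1+2\zeta)$.

Set $\gamma=2(1+\eta)/(\pi d)>1/(\pi M)$. For small $\xi>0$, the polynomial $q_1=q_0+\xi x$ satisfies $|q_1|\le\gamma q_1'$. Indeed, both summands satisfy this inequality for $|x|\le\gamma$, and $q_0$ satisfies it strictly for $\gamma\le|x|\le1$. Since $q_1'\ge\xi$, a large multiple of $q_1$ is $\gamma$-steep.

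(b) Put $z=jq$. Then
$$(\gamma/j)p'=\gamma q'(jz^{j-1}+1)\ge|z|^j+2.$$
If $|z|\le2$, then $|p|\le|z|^j+2$. Otherwise, $|p|\le(1+2^{1-j})|z|^j$. ∎

The lower bound uses the following form of the Mhaskar–Rakhmanov–Saff inequality.

**Lemma 2.** For each $\eta>0$ there are $\beta,K_0>0$ with the following property. For every real $K\ge K_0$, every polynomial $p$ of degree at most $K$, and every real $x$ with $|x|\ge1+\eta/2$,
$$|p(x)|e^{-K\pi|x|/2}\le e^{-\beta K}\int_{-1}^1|p(y)|e^{-K\pi|y|/2}\,dy.$$

*Proof.* Assume $p\ne0$, and let $M=\max_{[-1,1]}|p|e^{-KH}$ be attained at $x_0$. The function $\log|p|-KH$ is subharmonic off $[-1,1]$ and bounded above at infinity. The maximum principle gives $|p|\le Me^{KH}$ on $\mathbb C$. By (7), the left side of the claim is at most $Me^{-4\beta K}$ for some $\beta=\beta(\eta)>0$.

Choose $h\in(0,1)$ such that $|H(z)-H(y)|\le\beta$ whenever $y\in[-1,1]$ and $|z-y|\le2h$. Cauchy's estimate gives $|p'|\le h^{-1}e^{\beta K}|p(x_0)|$ within distance $h$ of $x_0$. Hence $|p|\ge|p(x_0)|/2$ on a subinterval of $[-1,1]$ adjacent to $x_0$ of length $he^{-\beta K}/2$. The integral is therefore at least $Mhe^{-2\beta K}/4$, which exceeds $Me^{-3\beta K}$ for large $K$. ∎

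## B Proof of Proposition 1

Let $\Psi_n$ and $\Psi$ be the sample and population means of (1). With $t=\theta_0-\theta$, direct calculation gives
$$\Psi(\theta)=\mathbb E\big[\omega_\theta\{e^{u+v}(e^t-1)+(e^u-1)(e^v-1)\}\big],\qquad
\omega_\theta=\frac{e^{\theta+\hat g}\hat\pi(1-\pi_0)}{1-\hat\pi+\hat\pi e^\theta}.$$
Here $c\le\omega_\theta\le C$ for $|\theta|\le2B$.

Put $E_n=\sup_{|\theta|\le2B}|\Psi_n-\Psi|$. The score and its derivative have bounded variances, so
$$\mathbb EE_n\le\mathbb E|\Psi_n(0)-\Psi(0)|+\int_{-2B}^{2B}\mathbb E|\Psi_n'-\Psi'|\,d\theta\le Cn^{-1/2}.$$
By definition, $|\Psi(\tilde\theta)|\le\min_{|\theta|\le 2B}|\Psi(\theta)|+2E_n$.

For (a), Cauchy–Schwarz gives $|\Psi(\theta_0)|\le C\epsilon_2\delta_2$ and $|\Psi(\theta)|\ge c|t|-C\epsilon_2\delta_2$. Markov's inequality completes the argument.

For (b), the displayed logarithmic expression is a root $\theta^*\in[0,B]$ of $\Psi$, and $|\Psi(\theta)|\ge c|\theta-\theta^*|$.

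For (c), $\Psi$ changes sign between $\theta_0-1$ and $\theta_0+1$ for large $n$, so $|\Psi(\tilde\theta)|\le2E_n$. The claim follows from
$$|\Psi(\theta)|\ge\mathbb E[\omega_\theta]\{e^{-\epsilon-\delta}|e^t-1|-(e^\epsilon-1)(e^\delta-1)\}.\qquad∎$$

## C Proof of the upper bounds

**Step 1. Sampling error.** Let $\|p\|_1$ be the sum of the absolute coefficients of $p$, and let $\deg p\le k$ with $k\ge1$. Since $\sigma\ge\epsilon$, we have $\sum_l|\phi_l|\le\|p\|_1(2B/\epsilon)^k$. For a Poisson count with mean $\lambda\le e^{3B}$,
$$\mathbb E[(Y)_l^2]=\sum_{i=0}^l\binom li^2i!\,\lambda^{2l-i}\le C^l\,l!.$$
Split (2) according to the value of $A$. Each term then depends on $\theta$ only through a factor $1$ or $e^{-l\theta}$, which is at most $C^l$ when $|\theta|\le B+3\rho$. Consequently,
$$\mathbb E\sup_{|\theta|\le B+3\rho}|S_n(\theta)-S(\theta)|\le N_p:=n^{-1/2}\|p\|_1(C\sqrt k/\epsilon)^k.\tag{9}$$

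**Step 2. Locating the root.** Suppose $\epsilon\delta\ge n^{-1/2}$ and $0<r\le\rho$. Suppose also that, for some $m\ge2N_p/\alpha$ and all $P\in\mathcal P_n$,
$$\operatorname{sgn}(t)\,S(\theta_0-t)\ge m\quad\text{whenever }r\le|t|\le3\rho.\tag{10}$$
By Proposition 1(a) and Markov's inequality, with probability at least $1-\alpha$ we have $|\tilde\theta-\theta_0|\le\rho$ and the supremum in (9) is less than $m$.

On this event, the search interval contains $[\theta_0-r,\theta_0+r]$ and lies within $3\rho$ of $\theta_0$. By (10), $S_n$ changes sign on the former interval and has no root elsewhere in the search interval. Hence $|\hat\theta_p-\theta_0|\le r$.

**Step 3. Steep polynomials.** Let $p$ be $\gamma$-steep and put $\bar\sigma=\sigma(1+\sigma)$. For $|x|\le\epsilon+3\rho$, the point $z=(e^x-1)/\sigma$ lies in $[-1,1]$, and $F'(x)\ge p'(z)/\bar\sigma$. Thus, if $|t|\ge(1+\eta)\gamma\delta\bar\sigma$,
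$$\operatorname{sgn}(t)\{vF(x)+tF'(x)\}\ge p'(z)\big(|t|/\bar\sigma-\gamma\delta\big)\ge\eta\delta.$$
By (3), inequality (10) holds with
$$r=(1+\eta)\gamma\delta\bar\sigma,\qquad m=\eta\delta e^{-2B}.$$
We always have $\bar\sigma\le C\epsilon$, and $\bar\sigma\sim\epsilon$ if $\epsilon,\delta\to0$.

**Step 4. Theorem 1.** Proposition 1(a) gives $R_n\le C_0(n^{-1/2}+\epsilon_2\delta_2)$. This suffices when $\kappa$ is below any fixed constant.

For larger $\kappa$, (5) gives $\epsilon\delta\ge n^{-1/2}$. Apply Lemma 1(b) with $q=2x$ and the largest odd $j\le\kappa/4$. Step 3 with $\eta=1$ gives $r\le C\epsilon\delta/\kappa$. By (4) and (9),
$$N_p/\delta\le(Cj^{3/2}/\epsilon)^j(\epsilon/\sqrt\kappa)^\kappa\le C^\kappa\kappa^{-\kappa/8}.$$
Step 2 therefore applies once $\kappa$ exceeds a constant, and gives $R_n\le C\epsilon\delta/\kappa$. Taking the smaller of the two bounds proves the claim.

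**Step 5. Theorem 2.** The hypotheses imply $\kappa\to\infty$. Fix $\eta\in(0,1)$ and take $q$ from Lemma 1(a) with degree $d\ge4/\eta$. Let $j$ be the largest odd integer with $jd\le(1-\eta)\kappa$, and put $p=(jq)^j+jq$. With constants depending on $q$, we have $\|p\|_1\le(C_qj)^j$ and
$$N_p/\delta\le C_q^\kappa\,\kappa^{\kappa/d-\eta\kappa/2}\le C_q^\kappa\,\kappa^{-\eta\kappa/4}\to0.$$
Lemma 1(b) and Steps 2 and 3 give
$$R_n\le(1+o(1))\frac{(1+\eta)^2}{1-\eta}\cdot\frac{2\epsilon\delta}{\pi\kappa}.$$
Now let $\eta\downarrow0$.

**Step 6. Theorem 3.** Fix $\tau\in(c_k(a,b),2)$. Each admissible pair defines a linear functional $p\mapsto\mathbb E[\tau p'(U)-Vp(U)]$ on polynomials of degree at most $k$. These functionals form a compact convex set that does not contain zero. By strict separation and scaling, there is a polynomial $p$ on which all of them are at least $2$.

Admissibility is preserved by changing the sign of either variable. We may therefore replace $p$ by its odd part, and every admissible pair satisfies
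$$\tau\,\mathbb Ep'(U)\ge2+|\mathbb E[Vp(U)]|.\tag{11}$$

For $P\in\mathcal P_n$, put $U=u(X)/\epsilon$ and $V=v(X)/\delta$. These variables become admissible after multiplication by $\min(1,a\epsilon/\epsilon_2)$ and $\min(1,b\delta/\delta_2)$, respectively. Both factors tend to one, so (11) holds for $(U,V)$ up to a uniform $o(1)$.

By (3), uniformly over $\mathcal P_n$ and $|s|\le6C_0$,
$$S(\theta_0-s\epsilon\delta)=\delta\{\mathbb E[Vp(U)]+s\,\mathbb Ep'(U)+o(1)\}.$$
Hence (10) eventually holds with $r=\tau\epsilon\delta\le\rho$ and $m=\delta$. Since $\sqrt n\epsilon^k\delta\to\infty$, we have $N_p/\delta\to0$ and eventually $\epsilon\delta\ge n^{-1/2}$. Step 2 gives $R_n\le\tau\epsilon\delta$ for large $n$. Let $\tau\downarrow c_k(a,b)$. ∎

## D Condition to verify for the lower bounds

In Appendices D and E, $u$ also serves as an integration variable, and $t$ is half the separation between two treatment effects.

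**Condition 1 (Moment matching with shift $t$ and order $K$).** There are probability measures $\nu_0,\nu_+,\nu_-$ on $[-\epsilon,\epsilon]$, with $d\nu_\pm=e^{v_\pm}d\nu_0$, such that:

(a) $|v_\pm|\le\delta$;

(b) $e^\delta\int u^2d\nu_0<\epsilon_2^2$ and $e^\delta\int v_\pm^2d\nu_0<\delta_2^2$;

(c) $\int F(u)\,d\nu_\pm=\int F(u\mp t)\,d\nu_0$ for all $F\in\mathcal F_K:=\operatorname{span}\{1,e^u,\ldots,e^{Ku}\}$.

**Lemma 3.** Suppose $\epsilon,\delta\le1$, $0<t\le\epsilon\delta$, and Condition 1 holds. Put
$$D=n\delta^2\Big(\frac{C\epsilon^2}{K+1}\Big)^{K+1}$$
for a sufficiently large constant $C$. There are two priors on $\mathcal P_n$, supported on $\theta_0=t$ and $\theta_0=-t$, whose marginal laws for the sample are within total variation distance $\sqrt D$. In particular, $R_n\ge t$ if $\sqrt D<1-2\alpha$.

*Proof.* **Step 1. Priors.** Partition the covariate space into $M$ cells of equal probability, and attach an independent uniform variable $\xi_i$ to cell $i$. For $x$ in that cell, let $u(x)$ be the $\xi_i$-quantile of
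$$\nu_x=(1-\hat\pi(x))\nu_0+\hat\pi(x)\nu_\pm.$$
Set $v(x)=v_\pm(u(x))$ and $\theta_0=\pm t$. Assumption 2(a) then holds.

Each squared $L_2$ error is a sum of $M$ independent terms bounded by $1/M$. Since $\nu_x\le e^\delta\nu_0$, Condition 1(b) and Chebyshev's inequality show that Assumption 2(b) holds with probability tending to one as $M\to\infty$. Conditioning on this event changes the marginal laws by $o(1)$ in total variation.

For fixed $n$, the covariates occupy distinct cells with probability tending to one. Moreover,
$$\operatorname{expit}\{\operatorname{logit}\hat\pi(x)+v_\pm(u)\}\,\nu_x(du)=\hat\pi(x)\,\nu_\pm(du).$$
The marginal laws therefore converge in total variation to $\bar P_\pm^{\otimes n}$, where $\bar P_\pm$ is generated as follows. Draw $X\sim P_X$ and $A\sim\mathrm{Bernoulli}(\hat\pi(X))$. Draw a latent $u$ from $\nu_0$ if $A=0$, and from $\nu_\pm$ if $A=1$. Finally, draw a Poisson count with mean $e^{\pm tA+\hat g(X)+u}$.

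**Step 2. Divergence.** The laws $\bar P_\pm$ differ only in the treated outcomes. Fix $x$, and let $G_\pm$ be the laws of the treated intensity. Both are supported on $[\ell,\ell+C\epsilon]$, where $\ell=e^{\hat g(x)-2\epsilon}$. Put
$$\Delta_j=\int(\lambda-\ell)^j\,d(G_+-G_-).$$
Condition 1(c) gives $\Delta_j=0$ for $j\le K$. The measures $\nu_\pm$ differ by at most $C\delta$ in total variation, and the shifts differ by $2t\le2\epsilon\delta$. Thus, after enlarging $C$,
$$|\Delta_j|\le\delta(C\epsilon)^j\qquad(j\ge1).$$

Write $p_\lambda$ for the Poisson mass function. On the support of $G_-$, we have $p_\lambda\ge e^{-C\epsilon}p_\ell$. Also,
$$\sum_y\frac{p_\lambda(y)p_{\lambda'}(y)}{p_\ell(y)}=\exp\{(\lambda-\ell)(\lambda'-\ell)/\ell\}.$$
Expanding the exponential bounds the chi-squared divergence of the two Poisson mixtures by
$$e^{C\epsilon}\sum_{j>K}\frac{\Delta_j^2}{j!\,\ell^j}\le D/n.$$
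Kullback–Leibler divergence is at most chi-squared divergence. By Pinsker's inequality, the laws $\bar P_\pm^{\otimes n}$ are within distance $\sqrt{D/2}$. A sufficiently large $M$ gives the first claim.

If $R_n<t$, the sign of some estimator would test the two priors with both error probabilities at most $\alpha$. This requires total variation distance at least $1-2\alpha$. ∎

## E Verification of the condition and proof of the lower bounds

The following construction meets all four error bounds while retaining the constant $2/\pi$.

**Lemma 4.** For each $\eta\in(0,1/4)$ there is $c_\eta\in(0,1/3)$ with the following property. If $\epsilon,\delta\le c_\eta$ and $0<t\le c_\eta\epsilon_2\delta_2$, then Condition 1 holds with $K=\lfloor K_*\rfloor\ge1$, where
$$K_*=(1-\eta)^2\frac{2\epsilon\delta}{\pi t}.$$

*Proof.* Write $c=c_\eta$ and $I=[-\epsilon,\epsilon]$, and set
$$\Lambda=\epsilon\delta/t,\qquad L=(1-\eta)\delta/t,\qquad s=C_1t/\delta_2.$$
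We first choose a large absolute constant $C_1\ge11$, and then choose $c$ sufficiently small. The hypotheses give
$$\Lambda\ge1/c,\quad K_*\ge\Lambda/3,\quad Lt\le1,\quad s\le C_1c\epsilon_2,\quad8\le Ls\le C_1c\Lambda.$$

**Step 1. The control distribution.** Let $Q$ be even, with $Q(0)=0$ and
$$Q'(u)=\frac4{\max(s-u,\,4/L)}\qquad(u>0).$$
Put $f=e^{-Q}$ and $s_0=s-4/L\ge s/2$. Explicitly,
$$f(u)=\begin{cases}(1-|u|/s)^4,&|u|\le s_0,\\ \{4/(Ls)\}^4e^{-L(|u|-s_0)},&|u|>s_0.\end{cases}$$
Let $\nu_0$ have density proportional to $f$ on $I$.

Direct integration, using $Ls\ge8$, gives $\int_If\ge s/16$, $\int u^2f=O(s^3)$ and $\int(Q')^2f=O(1/s)$. Thus, for an absolute constant $C_2$ independent of $C_1$,
$$\|u\|_{\nu_0,2}\le C_2s,\qquad\|Q'\|_{\nu_0,2}\le C_2/s.\tag{12}$$
The function $\max(s-|u|,4/L)$ is $1$-Lipschitz and at least $4t$. Hence, for $u\ne0$,
$$|Q(u\pm t)-Q(u)|\le\min\{Lt,\ \tfrac43t|Q'(u)|\}.\tag{13}$$

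**Step 2. The endpoints.** Substitute $x=(e^u-1)/\{(1-\eta)\epsilon\}$. Every $F\in\mathcal F_K$ is a polynomial in $x$ of degree at most $K_*$, and $K_*\pi|x|/2=L|e^u-1|$. Since $0\le L|u|-Q(u)\le Ls$, for $|u|\le2\epsilon$ we have
$$\big|Q(u)-K_*\pi|x|/2\big|\le Ls+4L\epsilon^2\le(C_1+4)c\Lambda.$$

If $\big||u|-\epsilon\big|\le t$, then $|x|\ge(1-5c)/(1-\eta)\ge1+\eta/2$. In particular, the image of $I$ contains $[-1,1]$. Also, $du/dx\ge\epsilon/2$ on $I$. Lemma 2 now gives, for all $F\in\mathcal F_K$ and $\big||u|-\epsilon\big|\le t$,
$$|F(u)|f(u)\le\frac2\epsilon e^{2(C_1+4)c\Lambda-\beta\Lambda/3}\int_I|F|f\le\frac1\epsilon\int_I|F|f.\tag{14}$$

**Step 3. Exact matching.** On $\mathcal F_K$, define
$$\mathcal L_\pm(F)=\int_{I\mp t}F(u)f(u\pm t)\,du-\int_IF(u)f(u\pm t)\,du.$$
The two domains differ on a set of length $2t$ on which (14) applies. Since $f(u\pm t)\le3f(u)$,
$$|\mathcal L_\pm(F)|\le(6t/\epsilon)\int_I|F|f.$$
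By the Hahn–Banach theorem in $L_1(I,f\,du)$, there are functions $h_\pm$ such that
$$|h_\pm|\le6t/\epsilon\le6c\delta_2,\qquad\mathcal L_\pm(F)=\int_IFh_\pm f\quad(F\in\mathcal F_K).$$
Define
$$\frac{d\nu_\pm}{d\nu_0}(u)=\frac{f(u\pm t)}{f(u)}+h_\pm(u).$$
The first term is at least $1/3$, so this density is positive for small $c$. A change of variable gives Condition 1(c). Taking $F=1$ shows that $\nu_\pm$ are probability measures.

**Step 4. Error bounds.** For small $c$,
$$|v_\pm(u)-\{Q(u)-Q(u\pm t)\}|\le36c\delta_2.$$
Equations (12) and (13), with our choices of $C_1$ and $c$, yield
$$|v_\pm|\le(1-\eta+36c)\delta\le\delta,$$
$$\|v_\pm\|_{\nu_0,2}\le\Big(\frac{4C_2}{3C_1}+36c\Big)\delta_2\le\frac{\delta_2}2,\qquad
\|u\|_{\nu_0,2}\le C_1C_2c\epsilon_2\le\frac{\epsilon_2}2.$$
Since $e^\delta<4$, Conditions 1(a) and 1(b) follow. ∎

*Proof of the lower bound in Theorem 1.* Take $u=v=0$ and $\theta_0=\pm cn^{-1/2}$. The two sample laws have Kullback–Leibler divergence at most $Cc^2$, so $R_n\ge cn^{-1/2}$ for small $c$.

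For the other term, fix $\eta=1/8$ and multiply all four error bounds by $c_\eta/B$, which only shrinks $\mathcal P_n$. In terms of the original bounds, take
$$t=c'\min\{\epsilon_2\delta_2,\epsilon\delta/\kappa\}.$$
Given any constant $M$, a sufficiently small $c'$ makes Lemma 4 apply to the smaller class with $K+1\ge M\kappa$. For $M\ge\max(1,CB^2)$, (4) gives
$$D\le(\kappa/\epsilon^2)^\kappa\Big(\frac{C\epsilon^2}{M\kappa}\Big)^\kappa\le C/M.$$
For large $M$, Lemma 3 yields $R_n\ge t$. ∎

*Proof of the lower bound in Theorem 2.* Fix $\eta\in(0,1/4)$ and put
$$t=\frac{(1-\eta)^2}{1+\eta}\cdot\frac{2\epsilon\delta}{\pi\kappa}.$$
Since $t=o(\epsilon_2\delta_2)$, Lemma 4 eventually applies, with $K+1>(1+\eta)\kappa$. By (4),
$$D\le C^{(1+\eta)\kappa}(\epsilon^2/\kappa)^{\eta\kappa}\to0.$$
Hence $R_n\ge t$ for large $n$. Let $\eta\downarrow0$. ∎

*Proof of the lower bound in Theorem 3.* **Step 1. Smoothing.** Take an admissible pair satisfying (6) at $c_k(a,b)$, which is positive by Proposition 2(a). Multiply both variables by the same independent random sign. Identity (6) is preserved for odd monomials, and both sides vanish for even monomials. It therefore holds through degree $k+1$.

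Fix $\eta\in(0,1)$, let $\xi$ be independent and uniform on $[-a,a]$, and set
$$Z=(1-\eta)U+\eta\xi,\qquad w(Z)=(1-\eta)\mathbb E[V\mid Z],\qquad\tau=(1-\eta)^2c_k(a,b).$$
Then $Z$ has a density on $[-1,1]$ and $\|Z\|_2<a$. Also, $|w|\le1-\eta$ and $\|w(Z)\|_2\le(1-\eta)b$. Applying (6) conditionally on $\xi$ gives
$$\mathbb E[w(Z)p(Z)]=\tau\,\mathbb Ep'(Z)\qquad(\deg p\le k+1).\tag{15}$$

**Step 2. Exact matching.** Let $F_j(z)=\{(e^{\epsilon z}-1)/\epsilon\}^j$ for $0\le j\le k+1$. We seek $w_\pm=w+\sum_i b_i^\pm F_i$ such that
$$\mathbb E[F_j(Z)w_\pm(Z)]=\pm\delta^{-1}\mathbb E[F_j(Z)-F_j(Z\mp\tau\delta)]\quad\text{for all these }j.\tag{16}$$
The Gram matrix of the $F_j(Z)$ converges to that of $1,Z,\ldots,Z^{k+1}$, which is invertible because $Z$ has a density. By (15), the right side of (16) and $\mathbb E[F_j(Z)w(Z)]$ have the same limit. Thus (16) is eventually solvable, and $w_\pm\to w$ uniformly.

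Let $\nu_0$ be the law of $\epsilon Z$, and set $d\nu_\pm/d\nu_0=1\mp\delta w_\pm(u/\epsilon)$. Equation (16) is Condition 1(c) with $t=\tau\epsilon\delta$ and $K=k+1$. Moreover, $v_\pm(u)=\mp\delta\{w(u/\epsilon)+o(1)\}$ uniformly. The slack in Step 1 gives Conditions 1(a) and 1(b) for large $n$.

Finally, $D=O(n\delta^2\epsilon^{2k+4})\to0$. Lemma 3 gives $R_n\ge\tau\epsilon\delta$ eventually. Let $\eta\downarrow0$. ∎

*Proof of Corollary 1.* (a) Sufficiency follows from Theorem 1. Conversely, suppose $R_n=O(n^{-1/2})$. The minimum in Theorem 1 is then $O(n^{-1/2})$. On the indices where it equals $\epsilon\delta/\kappa$, (5) forces $\kappa$ to be bounded, so $\epsilon_2\delta_2\le\epsilon\delta=O(n^{-1/2})$ there as well.

(b) Apply Lemmas 3 and 4 with $\eta=1/8$ and $t=c_\eta\epsilon_2\delta_2$, a fixed positive multiple of $n^{-1/2}$. Since $K\ge1$, we have $D=O(n\delta^2\epsilon^4)\to0$. Uniform asymptotic normality would keep $P(\hat\theta>0)$ above $1/2$ by a fixed amount under one prior, and below $1/2$ under the other. This contradicts their vanishing total variation distance. ∎

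**Remark 2.** Suppose only the conditional mean is specified. The model then allows $Y\in\{0,N\}$ for a fixed integer $N\ge e^{3B}$. For this outcome, the mixtures in Lemma 3 depend only on the first moment of the intensity, so $K\ge1$ gives $\bar P_+=\bar P_-$. Lemma 4, after the same shrinking of the error bounds, gives the lower bound $c\epsilon_2\delta_2$. The rate improvement in Theorem 2 is thus unavailable in the conditional-mean model.

## F Proof of Proposition 2

**Step 1. Attaining the product.** Write $m=(k+3)/2$ and $h=h_k$. The $m$-point Gauss–Hermite quadrature rule defines a random variable $\xi\in[-h,h]$ with standard normal moments through order $2m-1=k+2$. Hence $\mathbb E[\xi p(\xi)]=\mathbb Ep'(\xi)$ whenever $\deg p\le k$.

Taking $U=\min(a,1/h)\xi$ and $V=\min(b,1/h)\xi$ gives
$$c_k(a,b)\ge\min(a,1/h)\min(b,1/h).\tag{17}$$
This proves positivity and the sufficiency in (a).

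**Step 2. Necessity.** Suppose (6) holds with $\tau=ab$. Equality in Cauchy–Schwarz forces $U=a\xi$ and $V=b\xi$ for a common variable $\xi$. Then (6) gives $\mathbb E\xi=0$ and $\mathbb E\xi^{j+1}=j\,\mathbb E\xi^{j-1}$ for $1\le j\le k$. After symmetrization, $\xi$ has standard normal moments through order $2m-1$.

Let $q(x)=\mathrm{He}_m(x)/(x-h)$. Hermite orthogonality gives $\mathbb E[(\xi-h)q(\xi)^2]=0$, while $\mathbb Eq(\xi)^2>0$. This is impossible if $\xi<h$ almost surely. Since $|U|,|V|\le1$, we obtain $ah\le1$ and $bh\le1$.

**Step 3. Upper bounds in (b).** Taking $p=x^k$ in (6) gives
$$\tau k\,\mathbb EU^{k-1}=\mathbb E[VU^k]\le\mathbb EU^{k-1}.$$
If $\tau>0$, then $U$ is not identically zero, so $\tau\le1/k$. As $h_1=1$ and $h_3=\sqrt3$, (17) gives equality for $k=1,3$.

Similarly, any $\gamma$-steep polynomial of degree at most $k$ forces $c_k(1,1)\le\gamma$. Lemma 1, with the largest odd $j\le k/d$ and arbitrarily small $\eta$, gives $\limsup_k kc_k(1,1)\le2/\pi$.

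**Step 4. Lower bound in (b).** For $\tau\in(c_k(1,1),2)$, take the odd polynomial $p$ in (11). All point masses on $[-1,1]^2$ are admissible, so $\tau p'>|p|$ on $[-1,1]$. The only zero of $p$ there is thus a simple zero at the origin, and $xp'(x)/p(x)\ge|x|/\tau$.

Average this inequality over $x=\cos\Theta$. Summing over the nonzero complex roots $z$ of $p$, with multiplicity, gives
$$\frac2{\pi\tau}\le1+\sum_z\operatorname{Re}\mathbb E\frac{\cos\Theta}{\cos\Theta-z}
=1+\sum_z\operatorname{Re}\{1-(1-z^{-2})^{-1/2}\}\le k.$$
The last inequality holds because the principal square root has positive real part for $z\notin[-1,1]$. Let $\tau\downarrow c_k(1,1)$. ∎
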